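# The Optimal Regret of Reinforcement Learning from Demonstrations Is Determined by $d+2$ Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the regret of an online agent can be when it starts with $L$ demonstrations from an imperfect expert. We consider any family of episodic MDPs whose transition kernels span a space of dimension $d$, together with any model of the expert. We show that the optimal regret over $T$ episodes is given by a one-episode formula that involves only $d+2$ models at a time. The upper and lower bounds match up to factors, in the regret and in $L$, that are polynomial in $d$, the horizon, the entropy of the expert model and $\log T$. The formula describes the minimax regret and every achievable trade-off between models. Unlike bounds based on the decision-estimation coefficient, it remains informative far below $\sqrt T$. As a consequence, every subanalytic problem has minimax regret $T^\gamma$ up to logarithms, with $\gamma$ rational, when $L$ is a positive rational power of $T$.

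## 1 Introduction

Demonstrations are given to a reinforcement learning (RL) agent to spare it the cost of exploration. Without them, its regret over $T$ episodes is typically of order $\sqrt T$. With them it can be much smaller. How much smaller depends on what is known about the environment, on how the expert behaves, and on the number $L$ of demonstrations.

Hao, Jain, Tang and Wen (2023) asked for the best reduction in regret that an offline dataset allows, for its dependence on the size and quality of the dataset, and for an algorithm that attains it. They proved an upper bound for informed posterior sampling (iPSRL), assuming an action gap, a minimum visitation probability and a highly competent softmax expert. They gave no lower bound.

In this paper, we answer these questions for an arbitrary expert model and arbitrary prior restrictions on a tabular or linear mixture MDP. Consider a set $F$ of models that $L$ demonstrations cannot tell apart. A policy that separates their trajectories by squared Hellinger distance $W$ can be repeated for about $\min\{T,1/W\}$ episodes before the agent learns anything about them. We show that the minimax regret is essentially

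$$
\sup_{F:\ |F|\le d+2}\ \ \min_{\text{randomized policies}}\ \frac{\text{largest one-episode regret on }F}{1/T+W},
$$

where $d$ is the dimension of the family of kernels. A weighted version of the formula determines which regret guarantees can hold simultaneously on different models (Theorem 4.2).

Two consequences follow. First, learning the whole family is no harder, up to polynomial factors, than learning its hardest $d+2$ members (Corollary 4.3). The number $d+2$ cannot be lowered to $d-1$. Second, the optimal regret obeys a power law with a rational exponent, and for semialgebraic problems the exponent is computable (Theorem 4.5). Every rational exponent in $[0,1/2]$ occurs, and iPSRL can have regret of order $\sqrt T$ when the optimum is polylogarithmic.

These results determine the dependence on $T$, $L$, the gaps and the expert's competence. They do not give the sharp dependence on dimension or horizon, and our algorithm is not claimed to be computationally efficient.

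**Related Work.** Existing guarantees for RL with offline data mostly concern particular classes and particular assumptions on the data. Tiapkin et al. (2024) bound the sample complexity of policy identification given a near-optimal expert. Zhang and Sinclair (2026) give regret bounds for linear mixture MDPs in terms of coverage and environment shift. For posterior sampling, Goo and Hong (2026) establish minimax optimality under correlated priors. Sellke and Valiant (2026) show that with independent arms it makes at most twice the optimal number of mistakes.

The closest general theory is that of the decision-estimation coefficient (Foster et al., 2021, 2023; Chen et al., 2024), from which we take the idea of reducing regret to a one-round game with a Hellinger term. That theory needs no linear structure and is sharper in the dimension. However, its best regret lower bounds lose an additive term of order $\sqrt T$, up to logarithms, so they do not resolve the regime that good demonstrations create. Instance-optimal theory (Graves and Lai, 1997; Wagenmaker and Foster, 2023) targets the coefficient of $\log T$ on a fixed instance. Lattimore (2015) determined the trade-offs between regrets to different arms in unstructured bandits.

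Our formula is an interactive analogue of the modulus of continuity of Donoho and Liu (1991). The power law is in the spirit of the classification of partial monitoring games (Bartók et al., 2014). Rules that minimize a ratio of regret to information appear in Russo and Van Roy (2018) and, with the first power of the regret as here, in Abbasi-Yadkori et al. (2020). To our knowledge, two steps are new. One compresses an arbitrary agent into a single policy with no additive loss, using the harmonic mean of likelihoods. The other applies Helly's theorem to pass from $d+2$ models to all of them.

## 2 Preliminaries

**Episodic Reinforcement Learning.** The state and action spaces are finite, of sizes $S$ and $A$. An episode has periods $h=0,\dots,H-1$ and starts from a known distribution. We write $x_h=(h,s_h,a_h)$. The next state is drawn from $P(\cdot|x_h)$, and the reward is a known function $r(x_h,s_{h+1})\in[0,1]$. Unknown rewards with finitely many values can be included in the next state.

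Let $\Pi$ be the finite set of deterministic policies, which may depend on the history within an episode. Functions on $\Pi$ are extended to distributions $p$ on $\Pi$ by taking expectations.

**Agent's Prior Knowledge.** The agent knows a set $\Theta$ that contains the true model $\theta^*$. A model $\theta$ specifies a kernel $P_\theta$ and the law $q_\theta$ of one demonstration. We set

$$d=\dim\operatorname{span}\{P_\theta:\theta\in\Theta\}.$$

Always $d\le S^2AH$. For linear mixture MDPs (Ayoub et al., 2020), $d$ is at most the number of parameters. The set $\Theta$ is otherwise arbitrary, and need not be finite or convex.

**Offline Datasets.** The dataset $\mathcal D_0$ consists of $L$ independent draws from $q_{\theta^*}$, with values in a finite set such as the set of trajectories. The *entropy* $m$ is the logarithm of the least number of functions, each of total mass at most $1+2/L^2$, such that every $q_\theta$ lies pointwise below one of them. We put $m=0$ if $L=0$.

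**The Notion of Regret.** Let $\mathbb P_\theta^\pi$ be the law of a trajectory and $J_\theta(\pi)$ its expected reward. Put $J_\theta^*=\max_\pi J_\theta(\pi)$ and $g_\theta(\pi)=J_\theta^*-J_\theta(\pi)$.

In episode $t$, an agent $\phi$ draws $\pi_t\sim\phi(\cdot|z_{t-1})$ and observes a trajectory $\tau_t$, where $z_t=(\mathcal D_0,\pi_1,\tau_1,\dots,\pi_t,\tau_t)$. Its regret is

$$\mathrm{Reg}_T(\phi,\theta)=\mathbb E_\theta\sum_{t=1}^T g_\theta(\pi_t).$$

A *target* is a function $R:\Theta\to[1,\infty)$. We study the smallest multiple of it that can be achieved:

$$\mathfrak R_{T,L}(R)=\inf_\phi\sup_{\theta\in\Theta}\frac{\mathrm{Reg}_T(\phi,\theta)}{R(\theta)}.$$

The target $R\equiv1$ gives the minimax regret. Other targets can ask for less regret when, for example, gaps are large or the expert is competent.

**Expert's behavioral policy and competence.** The expert of Hao et al. (2023) takes action $a$ with probability proportional to $\exp(\beta(s)\tilde Q_h(s,a))$, where $\tilde Q$ is a perturbation of $Q^*$. We cover this by making $\beta(\cdot)$ and $\tilde Q$ part of $\theta$.

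For any family of Markov experts, $m=O(S^2AH\log(2SAHL))$, whatever their competence. To see this, round action probabilities up to multiples of $1/(2AHL^2)$ and transition probabilities up to multiples of $1/(2SHL^2)$.

**Hellinger distance.** Write $\rho(p,q)=\sum_o(\sqrt{p(o)}-\sqrt{q(o)})^2\le2$. We use the following standard facts. The function $\sqrt\rho$ is a metric that bounds total variation distance. Taking marginals does not increase $\rho$. Finally, $\rho(p^{\otimes L},q^{\otimes L})\le L\rho(p,q)$.

## 3 The Informed Regret-Ratio Algorithm

For nonempty $F\subseteq\Theta$, define its offline and online diameters by

$$U_F=\sup_{\theta,\theta'\in F}\rho(q_\theta,q_{\theta'}),\qquad W_F(\pi)=\sup_{\theta,\theta'\in F}\rho(\mathbb P^\pi_\theta,\mathbb P^\pi_{\theta'}).$$

Let $\bar d=d+2$. For real $T\ge1$ and $L\ge0$, the *regret ratio* and the *regret modulus* are

$$
\Gamma_F(p)=\sup_{\theta\in F}\frac{g_\theta(p)}{R(\theta)\,\big(1/T+W_F(p)\big)},\qquad
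\omega_{T,L}(R)=\sup_{\substack{1\le|F|\le\bar d\\ LU_F\le1}}\ \min_p\Gamma_F(p). \tag{1}
$$

The size and quality of the dataset enter only through the product $LU_F$. The modulus is nonincreasing in $L$, and

$$\omega_{T,L}(R)\le\omega_{cT,L}(R)\le c\,\omega_{T,L}(R)\qquad(c\ge1). \tag{2}$$

For finite $F$, let $J^+=\max_{\theta\in F}J_\theta^*$, and let $\pi^+$ be optimal for a model that attains it. Then

$$g_\theta(\pi^+)\le J^+-J_\theta(\pi^+)\le H\sqrt{W_F(\pi^+)}\qquad(\theta\in F). \tag{3}$$

Since $\sqrt w\le\sqrt T(1/T+w)$, it follows that $\omega_{T,L}(R)\le H\sqrt T$.

The informed regret-ratio algorithm (iRR) minimizes the ratio over the models that remain plausible. Let $\mathcal L^{\rm off}(\theta)$ be the log-likelihood of $\mathcal D_0$, and let $\mathcal L_t^{\rm on}(\theta)=\sum_{i<t}\log\mathbb P_\theta^{\pi_i}(\tau_i)$. For $\delta\in(0,1/2]$, put

$$\zeta_0=2+m+\log\tfrac2\delta,\qquad\zeta_1=2+d\log(3dHT^2)+\log\tfrac2\delta,$$

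$$\kappa=12\zeta_0,\qquad\iota=\log\tfrac{2dHT}{\delta}.$$

> **Algorithm 1: iRR**
>
> **Input:** $\Theta$, target $R$, number of episodes $T$, confidence $\delta$, dataset $\mathcal D_0$.
>
> Set $C_0=\{\theta\in\Theta:\mathcal L^{\rm off}(\theta)\ge\sup_\Theta\mathcal L^{\rm off}-\zeta_0\}$.
>
> For $t=1,\dots,T$:
>
> (A1) Set $C_t=\{\theta\in C_0:\mathcal L_t^{\rm on}(\theta)\ge\sup_\Theta\mathcal L_t^{\rm on}-\zeta_1\}$.
>
> (A2) Choose $p_t\in\arg\min_p\Gamma_{C_t}(p)$, draw $\pi_t\sim p_t$, and run it.

The minimum exists because $\Gamma_{C_t}$ is continuous on a simplex. If $C_t$ is empty, the algorithm plays any policy, and we set $W_\emptyset=0$.

### 3.1 Model-dependent Regret Bound

The modulus concerns sets of $d+2$ models, whereas $C_t$ may be infinite. To connect the two, we first show that values are linear in the model up to a *squared* Hellinger distance.

**Lemma 3.1.** *Fix $\bar\theta\in\Theta$. There are vectors $y_\theta,\xi(\pi)\in\mathbb R^d$ such that, for all $\theta$ and $\pi$,*

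$$|J_\theta(\pi)-\langle y_\theta,\xi(\pi)\rangle|\le4H^2\rho(\mathbb P_\theta^\pi,\mathbb P_{\bar\theta}^\pi).$$

The proof is in Appendix B. The error has the same order as the denominator in (1), which allows the next step.

**Lemma 3.2.** *If $C\subseteq\Theta$ is nonempty and $L'U_C\le1$, then $\min_p\Gamma_C(p)\le\omega_{T,L'}(R)+8H^2$.*

*Proof.* Write $\omega=\omega_{T,L'}(R)$, and apply Lemma 3.1 with some $\bar\theta\in C$. As $p$ varies, the points $(\xi(p),W_C(p))$ form a compact convex set $K\subset\mathbb R^{d+1}$. For $\theta\in C$, define the compact convex subset

$$K_\theta=\big\{(\xi,w)\in K:\ J_\theta^*-\langle y_\theta,\xi\rangle\le\omega R(\theta)(1/T+w)+4H^2w\big\}.$$

Let $F\subseteq C$ have at most $d+2$ elements. Since $L'U_F\le1$, some $p$ has $\Gamma_F(p)\le\omega$. By Lemma 3.1 and $W_F\le W_C$, the point $(\xi(p),W_C(p))$ belongs to $K_\theta$ for every $\theta\in F$.

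Helly's theorem states that a family of compact convex sets in $\mathbb R^{d+1}$ has a common point if every subfamily of at most $d+2$ sets does. Hence some $p$ has $(\xi(p),W_C(p))\in K_\theta$ for all $\theta\in C$. A second application of Lemma 3.1 gives

$$g_\theta(p)\le\omega R(\theta)\big(1/T+W_C(p)\big)+8H^2W_C(p)\qquad(\theta\in C).$$

The claim follows because $R\ge1$. ∎

It remains to sum the denominators. The next lemma is proved in Appendix C.

**Lemma 3.3.** *With probability at least $1-3\delta$, we have $\theta^*\in C_t$ for every $t$, $LU_{C_0}\le\kappa$, and*

$$\sum_{t=1}^TW_{C_t}(p_t)=O(d^3H^2\iota^2).$$

**Theorem 3.4.** *There is an absolute constant $c$ such that, for every target $R$ and every $\theta^*\in\Theta$, iRR satisfies*

$$\sum_{t=1}^Tg_{\theta^*}(p_t)\le c\,d^3H^2\iota^2\big(\omega_{T,L/\kappa}(R)+H^2\big)R(\theta^*)$$

*with probability at least $1-3\delta$. If $\delta=1/(2HT)$, the same bound holds for $\mathrm{Reg}_T(\mathrm{iRR},\theta^*)$.*

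*Proof.* On the event of Lemma 3.3, Lemma 3.2 applies to each $C_t$ with $L'=L/\kappa$. Thus

$$g_{\theta^*}(p_t)\le\big(\omega_{T,L/\kappa}(R)+8H^2\big)R(\theta^*)\big(1/T+W_{C_t}(p_t)\big).$$

Sum over $t$. The complementary event adds at most $3\delta HT$ to the expectation. ∎

From now on, $\delta=1/(2HT)$.

## 4 Optimality of iRR

### 4.1 A Matching Lower Bound

We now turn an arbitrary agent into a single randomized policy. The usual method averages the agent's decisions under one reference model. Transferring that average to another model incurs an additive error, which can exceed the regret we want to measure. We instead weight each history by the harmonic mean of its likelihoods. These weights are dominated by a multiple of every model's law, and they lose mass only at the rate of the squared Hellinger distance.

**Lemma 4.1.** *Let $F$ have $n$ elements and suppose $4nLU_F\le1$. For every agent $\phi$ that uses $L$ demonstrations, there is a distribution $p$ on $\Pi$ with*

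$$g_\theta(p)\le4n^2\,\mathrm{Reg}_T(\phi,\theta)\,\big(1/T+W_F(p)\big)\qquad\text{for all }\theta\in F.$$

*Proof.* Let $\mathbb P_\theta(z)$ be the probability of history $z$ under $\theta$ and $\phi$. Define

$$M(z)=\frac{n}{\sum_{\theta\in F}1/\mathbb P_\theta(z)},$$

with $M(z)=0$ if any of these probabilities is zero. Then $M(z)\le n\mathbb P_\theta(z)$ for every $\theta\in F$. Put $M_t=\sum_{z_t}M(z_t)$. Lemma A.1, applied to the laws $q_\theta^{\otimes L}$, gives $M_0\ge1-2nLU_F\ge1/2$.

If $M(z)=0$, then $M$ vanishes on all extensions of $z$. Otherwise the weights $c_\theta=M(z)/(n\mathbb P_\theta(z))$ sum to one, and

$$M(z,\pi,\tau)=M(z)\,\phi(\pi|z)\Big(\sum_{\theta\in F}\frac{c_\theta}{\mathbb P^\pi_\theta(\tau)}\Big)^{-1}.$$

Summing over $\tau$ and applying Lemma A.1 again yields

$$0\le M_t-M_{t+1}\le2n\sum_{z_t}M(z_t)\,W_F\big(\phi(\cdot|z_t)\big). \tag{4}$$

Define

$$Z=\sum_{t=0}^{T-1}M_t,\qquad p=\frac1Z\sum_{t=0}^{T-1}\sum_{z_t}M(z_t)\,\phi(\cdot|z_t).$$

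Since $g_\theta\ge0$ and $M\le n\mathbb P_\theta$, we have $Zg_\theta(p)\le n\,\mathrm{Reg}_T(\phi,\theta)$.

By (4), $Z/T\ge M_T$ and $2nZW_F(p)\ge M_0-M_T$. Adding these gives $Z(1/T+2nW_F(p))\ge1/2$. Hence $1/Z\le4n(1/T+W_F(p))$, which proves the claim. ∎

We can now state the main result.

**Theorem 4.2.** *For every $\Theta$, every target $R$, and all integers $T\ge1$ and $L\ge0$,*

$$\frac{\omega_{T,\,4\bar dL}(R)}{4\bar d^{\,2}}\ \le\ \mathfrak R_{T,L}(R)\ \le\ c\,d^3H^2\iota^2\big(\omega_{T,\,L/\kappa}(R)+H^2\big).$$

*Proof.* Apply Lemma 4.1 to each set $F$ in the definition of $\omega_{T,4\bar dL}(R)$ for the lower bound. The upper bound is Theorem 3.4. ∎

The lower bound holds even if the agent is told $F$ in advance. This gives a local-to-global principle.

**Corollary 4.3.** *Suppose that for each set $F$ of at most $d+2$ models, some agent using $L'$ demonstrations has regret at most $R(\theta)$ on every $\theta\in F$. If $L\ge4\bar d\kappa L'$, then iRR with $L$ demonstrations satisfies*

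$$\mathrm{Reg}_T(\mathrm{iRR},\theta)=O\big(d^3H^2(d^2+H^2)\iota^2\big)\,R(\theta)\qquad\text{for all }\theta\in\Theta.$$

*Proof.* Lemma 4.1 gives $\omega_{T,L/\kappa}(R)\le\omega_{T,4\bar dL'}(R)\le4\bar d^{\,2}$. Apply Theorem 3.4. ∎

**Remark 4.4.** (a) The theorem also describes the optimal Bayesian regret $\mathfrak{BR}^*$ under any prior $\mu_0$. Let $V_{T,L}$ be the infimum of $\int R\,d\mu_0$ over measurable targets with $\omega_{T,L}(R)\le1$. Then

$$\frac{V_{T,4\bar dL}}{4\bar d^{\,2}}-1\le\mathfrak{BR}^*\le2c\,d^3H^4\iota^2\,V_{T,L/\kappa}.$$

For the left inequality, apply Lemma 4.1 with the target $4\bar d^{\,2}(1+\mathrm{Reg}_T(\phi,\cdot))$. The right one is Theorem 3.4.

(b) Because of the additive $H^2$, Theorem 4.2 does not distinguish regrets below a polynomial in $d$, $H$ and $\log T$. In particular, it does not recover the exponential decay to zero that Hao et al. (2023) obtain under their gap assumptions.

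### 4.2 The Optimal Regret Follows a Power Law

The minimax regret is defined by a game whose length grows with $T$. The modulus is defined by a formula with a fixed number of real variables, so the tools of real geometry apply to it.

We use two facts about globally subanalytic sets (van den Dries, 1986).

1. They include all semialgebraic sets and the graph of the exponential function on a compact interval. They are closed under first-order definitions.
2. A positive function on $[1,\infty)$ with such a graph is asymptotic to $aT^\gamma$ for some $a>0$ and rational $\gamma$.

Call a problem *subanalytic* if $\{(P_\theta,q_\theta):\theta\in\Theta\}$ is globally subanalytic. For example, let $P$ range over any semialgebraic set, let each $\beta(s)$ range over a compact interval, and let $\|\tilde Q-Q^*\|_\infty$ be at most a given constant. The resulting softmax problem is subanalytic.

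**Theorem 4.5.** *Fix a subanalytic problem and a rational $\alpha>0$, and let $L=\lfloor T^\alpha\rfloor$. There are a rational $\gamma\in[0,1/2]$ and constants $c_1,c_2>0$ such that, for all large $T$,*

$$c_1T^\gamma\le1+\mathfrak R_{T,L}(1)\le c_2T^\gamma(\log T)^{2+1/\alpha}.$$

*The same holds for $L=0$, with $(\log T)^2$ in the upper bound. If the problem is semialgebraic and has rational data, then $\gamma$ is computable.*

*Proof.* Each $J_\theta(\pi)$ and each trajectory probability is a polynomial in $P_\theta$. Formula (1) uses only these polynomials, the coordinates of $q_\theta$, arithmetic, square roots and finite maxima. It takes a minimum over a fixed simplex and a supremum over $\bar d$-tuples of models. Therefore

$$f(T)=1+\omega_{T,T^\alpha}(1)$$

is globally subanalytic, and $f(T)\sim aT^\gamma$ with $\gamma$ rational. Since $1\le f(T)\le1+H\sqrt T$, we have $\gamma\in[0,1/2]$.

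For $L'\ge1$, put $T'=(L')^{1/\alpha}$. By (2), $1+\omega_{T,L'}(1)$ is within a factor $\max\{T/T',T'/T\}$ of $f(T')$. For $L'=4\bar dL$, this factor is bounded, and Theorem 4.2 gives the lower bound.

The laws $q_\theta$ lie in a fixed simplex, so rounding their coordinates up gives $m=O(\log T)$ and $\kappa=O(\log T)$. For $L'=L/\kappa$, we thus have $1\le T/T'=O((\log T)^{1/\alpha})$. Theorem 4.2 gives the upper bound. When $L=0$, use $f(T)=1+\omega_{T,0}(1)$ directly.

In the semialgebraic case, enumerate the rationals $\gamma$. The assertion that $f(T)/T^\gamma$ eventually lies between two positive constants is a first-order sentence over the reals. It is decidable by Tarski's theorem, and it holds for exactly one $\gamma$. ∎

## 5 Examples

**Every rational exponent occurs.** Let $H=1$, with one initial state and two actions. The outcome is a pair of independent bits, the first of which is the reward. The *safe* action has means $(\frac12,\frac12)$. Fix a rational $k\ge1$. For $u\in(0,\frac14]$, the *risky* action has means

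$$\big(\tfrac12+u^k,\ \tfrac12+u\big)\ \text{ in model }\theta_u^+,\qquad\big(\tfrac12-u,\ \tfrac12\big)\ \text{ in model }\theta_u^-.$$

The expert is softmax in $Q^*$ with $\beta=1$, and demonstrations record actions and outcomes. Constants below may depend on $k$.

**Proposition 5.1.** *For $L\ge1$, this problem has*

$$\omega_{T,L}(1)\asymp\min\{T^{1/(k+1)},\ TL^{-k/2}\}.$$

*For every $L\le T$, there is a prior under which iPSRL has Bayesian regret $\Omega(\sqrt T)$.*

*Proof.* All action and outcome probabilities are bounded away from zero. Hence the distance $\rho$ between $\theta_u^+$ and $\theta_v^-$ is of order $u^2+v^2$, both for the risky action and for a demonstration.

If $F$ contains models of only one sign, they share an optimal action. Otherwise let $u$ and $v$ be the largest parameters of the positive and negative models in $F$. The safe action has ratio $Tu^k$. The risky action has ratio $O(v/(u^2+v^2))=O(1/u)$. The constraint $LU_F\le1$ forces $u=O(L^{-1/2})$. This proves the upper bound.

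For the lower bound, take $F=\{\theta_u^+,\theta_u^-\}$ with $u=c_0\min\{T^{-1/(k+1)},L^{-1/2}\}$, where $c_0$ is small enough that $LU_F\le1$. If the risky action has probability $p$, the numerator in (1) is

$$\max\{pu,(1-p)u^k\}\ge\max\{pu,u^k/2\}.$$

The denominator is $O(1/T+pu^2)$. The ratio is thus $\Omega(\min\{Tu^k,1/u\})=\Omega(Tu^k)$.

Finally, put the uniform prior on $\theta_u^\pm$ with $u=c_0/\sqrt T$. Recall that iPSRL plays an optimal action of a posterior sample. The two laws $\mathbb P_\pm$ of the history have relative entropy $O((T+L)u^2)$, so their total variation distance is at most $1/2$ for small $c_0$. In each episode, the probability that the truth is $\theta_u^-$ and the sample is $\theta_u^+$ equals

$$\frac12\sum_z\frac{\mathbb P_+(z)\mathbb P_-(z)}{\mathbb P_+(z)+\mathbb P_-(z)}\ge\frac14\sum_z\min\{\mathbb P_+(z),\mathbb P_-(z)\}\ge\frac18.$$

The Bayesian regret is therefore at least $Tu/8$. ∎

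Small $\alpha$ gives $\gamma=1/(k+1)$, which ranges over all rationals in $(0,1/2]$. With $k=2$ and $L=T$, iRR has polylogarithmic regret on every model, while iPSRL can have regret of order $\sqrt T$.

**The number of models is nearly optimal.** Take $d\ge2$ Bernoulli arms and $d$ models. In model $j$, arm $j$ has mean $\frac12-\frac1{4\sqrt T}$ and all other arms have mean $\frac12$. The kernels span dimension $d$.

Any $d-1$ models share an optimal arm, so zero regret is achievable on them. For the full set, every $p$ has $\max_jg_j(p)\ge1/(4d\sqrt T)$ and $W_\Theta(p)\le1/T$. Lemma 4.1 gives $\mathfrak R_{T,0}(1)\ge\sqrt T/(32d^3)$. Corollary 4.3 therefore fails with $d-1$ in place of $d+2$.

Now let the expert choose uniformly among the optimal arms. Then $U_\Theta=2/(d-1)$, so $\omega_{T,L}(1)\ge\sqrt T/(8d)$ for $L\le(d-1)/2$. Yet copying one demonstration gives zero regret. Thus the factor of order $d$ multiplying $L$ in the lower bound of Theorem 4.2 is also necessary.

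**Robustness to misspecification of the expert.** Let $G\subseteq\Theta$ be the models in which the expert is as competent as we assume. A nonconstant target lets the agent use this assumption and remain protected if it is false.

**Proposition 5.2.** *Let $1\le B\le H\sqrt T$, and suppose the class $G$ has modulus $\omega_{T,L}(1)\le B$. Put $R=B$ on $G$ and $R=3H^2T/B$ elsewhere. Then the class $\Theta$ has $\omega_{T,L}(R)\le1$.*

*Proof.* Take $F$ as in (1), take $\pi^+$ as in (3), and put $w=W_F(\pi^+)$. If $F\cap G$ is empty or $\sqrt w\ge H/B$, then (3) gives $\Gamma_F(\pi^+)\le1$.

Otherwise, (3) shows that the optimal values on $F$ differ by at most $H^2/B$. Choose $p$ with $\Gamma_{F\cap G}(p)\le1$, and fix $\theta'\in F\cap G$. For $\theta\in F\setminus G$,

$$
\begin{aligned}
g_\theta(p)&\le g_{\theta'}(p)+H^2/B+H\sqrt{W_F(p)}\\
&\le\big(B+H^2T/B+H\sqrt T\big)\big(1/T+W_F(p)\big).
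\end{aligned}
$$

The first factor is at most $3H^2T/B$, so $\Gamma_F(p)\le1$. ∎

Up to the factors in Theorem 3.4, iRR thus has regret $B$ when the assumption holds and $T/B$ when it fails. This is the trade-off that Lattimore (2015) showed to be optimal for favoring an arm in a bandit.

## 6 Conclusions

We have characterized the regret achievable with offline demonstrations, for arbitrary expert models and arbitrary families of tabular or linear mixture MDPs. Up to polynomial factors, a dataset matters only through the pairs of models it can distinguish, and $d+2$ models witness every obstruction to low regret. Open questions include the best polynomial in Theorem 4.2, an efficient implementation of step (A2), and a counterpart for families in which only $Q^*$ is linear.

## Appendix A: Auxiliary Lemmas

**Lemma A.1.** *Let $p_1,\dots,p_n$ be distributions with $\rho(p_i,p_j)\le\varepsilon$ for all $i,j$, and let $c_i>0$ sum to one. Put $M(o)=(\sum_ic_i/p_i(o))^{-1}$, with value zero if some $p_i(o)=0$. Then*

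$$1-2n\varepsilon\le\sum_oM(o)\le1.$$

*Proof.* Fix $o$ and omit it from the notation. Let $a=\min_ip_i$, $b=\max_ip_i$ and $\bar p=\sum_ic_ip_i$. We have $M\le\bar p$, which gives the upper bound.

The lower bound uses an inequality of Shisha and Mond (1967). If $a>0$, then $(b-p_i)(p_i-a)\ge0$ gives $p_i+ab/p_i\le a+b$. Averaging with the weights $c_i$, we get

$$\bar p-M\le a+b-(M+ab/M)\le(\sqrt b-\sqrt a)^2.$$

The final bound also holds when $a=0$. Now use $(\sqrt b-\sqrt a)^2\le2\sum_i(\sqrt{p_i}-\sqrt{p_1})^2$ and sum over $o$. ∎

The next two lemmas are standard in substance; see Foster et al. (2021) and Liu et al. (2022).

**Lemma A.2.** *Fix $\pi,\theta,\theta'$, and let $\eta_h=\mathbb E_\theta^\pi\,\rho\big(P_\theta(\cdot|x_h),P_{\theta'}(\cdot|x_h)\big)$. Then*

$$\eta_h\le4\rho(\mathbb P_\theta^\pi,\mathbb P_{\theta'}^\pi),\qquad\rho(\mathbb P_\theta^\pi,\mathbb P_{\theta'}^\pi)\le H\sum_h\eta_h.$$

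*Proof.* Let $\mu,\mu'$ be the laws of $s_{0:h}$ in the two models, and write $\mu P$ for the law extended by one transition. By the triangle inequality and marginalization,

$$\sqrt{\eta_h}=\sqrt{\rho(\mu P_\theta,\mu P_{\theta'})}\le\sqrt{\rho(\mu P_\theta,\mu'P_{\theta'})}+\sqrt{\rho(\mu',\mu)}\le2\sqrt{\rho(\mathbb P_\theta^\pi,\mathbb P_{\theta'}^\pi)}.$$

For the second claim, consider the law that uses $\theta$ for the first $h$ transitions and $\theta'$ afterwards. The laws for $h$ and $h+1$ have $\rho$ equal to $\eta_h$. Apply the triangle and Cauchy–Schwarz inequalities. ∎

**Lemma A.3.** *Suppose that for $i\le n$ the observation $o_i$ has conditional law $\ell_{\theta^*,i}$, where the family $(\ell_{\theta,i})_\theta$ is determined before $o_i$ is drawn. Suppose $\Theta$ is split into at most $e^{m'}$ fixed cells. For each cell, let $\ell_i^+$ be a function determined before $o_i$, of mass at most $1+2/n^2$, that dominates $\ell_{\theta,i}$ for every $\theta$ in the cell.*

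*Put $\zeta=2+m'+\log(2/\delta)$ and $\mathcal L_t(\theta)=\sum_{i\le t}\log\ell_{\theta,i}(o_i)$. With probability at least $1-\delta$, for every $t\le n$, the set $\{\theta:\mathcal L_t(\theta)\ge\sup_\Theta\mathcal L_t-\zeta\}$ contains $\theta^*$, and each of its members satisfies*

$$\sum_{i\le t}\rho(\ell_{\theta,i},\ell_{\theta^*,i})\le3\zeta.$$

*Proof.* For each cell, put $Y_i=\ell_i^+(o_i)/\ell_{\theta^*,i}(o_i)$ and $a_i=\sum_o\sqrt{\ell_i^+(o)\ell_{\theta^*,i}(o)}$. The products

$$\prod_{i\le t}\frac{Y_i}{1+2/n^2}\qquad\text{and}\qquad\prod_{i\le t}\sqrt{Y_i}\,e^{1-a_i}$$

are nonnegative supermartingales, the second because $ae^{1-a}\le1$. By Ville's inequality and a union bound, all of them stay below $e^{\zeta-2}$ with probability at least $1-\delta$.

The first product gives $\mathcal L_t(\theta)\le\mathcal L_t(\theta^*)+\zeta$ for every $\theta$, so the set contains $\theta^*$.

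Now let $\theta$ belong to the set, and write $\rho_i=\rho(\ell_{\theta,i},\ell_{\theta^*,i})$. For its cell, $\sqrt{\ell_i^+}\le\sqrt{\ell_{\theta,i}}+\sqrt{\ell_i^+-\ell_{\theta,i}}$. Cauchy–Schwarz then gives $a_i\le1-\rho_i/2+\sqrt2/n$. The second product yields

$$-\frac\zeta2+\frac12\sum_{i\le t}\rho_i-\sqrt2\le\zeta-2,$$

which implies the claim. ∎

## Appendix B: Proof of Lemma 3.1

The argument is a version for kernels of the first-order expansion in conservative policy iteration (Kakade and Langford, 2002).

Fix $\pi$. For a partial trajectory $s_{0:h}$, let $v(s_{0:h})\in[0,H]$ be the reward already collected plus the expected remaining reward under $\pi$ and $\bar\theta$. Define

$$f_h(s_{0:h})=\sum_{s'}(P_\theta-P_{\bar\theta})(s'|x_h)\,v(s_{0:h},s').$$

The Bellman equation for $\bar\theta$ gives $\mathbb E_\theta^\pi[v(s_{0:h+1})-v(s_{0:h})]=\mathbb E_\theta^\pi f_h$. Telescoping,

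$$J_\theta(\pi)=J_{\bar\theta}(\pi)+\sum_h\mathbb E_\theta^\pi f_h.$$

Replace $\mathbb E_\theta^\pi$ by $\mathbb E_{\bar\theta}^\pi$ on the right. The result is affine in $P_\theta-P_{\bar\theta}$. These differences have zero row sums, so they lie in a proper subspace of the span of the kernels, of dimension at most $d-1$. The result can therefore be written as $\langle y_\theta,\xi(\pi)\rangle$ with vectors in $\mathbb R^d$.

It remains to bound the error of the replacement. Write $\rho_0=\rho(\mathbb P_\theta^\pi,\mathbb P_{\bar\theta}^\pi)$. The total variation bound gives

$$f_h^2\le H^2\rho\big(P_\theta(\cdot|x_h),P_{\bar\theta}(\cdot|x_h)\big).$$

By Lemma A.2, both $\mathbb E_\theta^\pi f_h^2$ and $\mathbb E_{\bar\theta}^\pi f_h^2$ are at most $4H^2\rho_0$. Factor each difference of probabilities as $(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and apply Cauchy–Schwarz:

$$|\mathbb E_\theta^\pi f_h-\mathbb E_{\bar\theta}^\pi f_h|\le\sqrt{\rho_0}\,\sqrt{2\mathbb E_\theta^\pi f_h^2+2\mathbb E_{\bar\theta}^\pi f_h^2}\le4H\rho_0.$$

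Summing over $h$ completes the proof. ∎

## Appendix C: Proof of Lemma 3.3

**Confidence sets.** If $L\ge1$, apply Lemma A.3 to the demonstrations. With probability at least $1-\delta$, we have $\theta^*\in C_0$ and $L\rho(q_\theta,q_{\theta^*})\le3\zeta_0$ on $C_0$. The triangle inequality gives $LU_{C_0}\le12\zeta_0=\kappa$. If $L=0$, these conclusions are immediate.

For the online data, choose $d$ kernels from the closure of $\{P_\theta\}$ whose determinant in their span has the largest absolute value. By Cramer's rule, each $P_\theta$ is a combination of them with coefficients in $[-1,1]$.

Round these coefficients up to multiples of $1/(dHT^2)$. This defines at most $(3dHT^2)^d$ cells. The rounded kernel dominates $P_\theta$ and has row sums at most $1+1/(HT^2)$. Under any policy, its trajectory mass is at most $e^{1/T^2}\le1+2/T^2$.

Write $\rho_i(\theta)=\rho(\mathbb P_\theta^{\pi_i},\mathbb P_{\theta^*}^{\pi_i})$. By Lemma A.3, outside a further event of probability $\delta$, for every $t$,

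$$\theta^*\in C_t,\qquad\sum_{i<t}\rho_i(\theta)\le3\zeta_1\quad(\theta\in C_t). \tag{5}$$

We work on these events.

**Extending the distance to the linear span.** For $b\ge0$, let $\psi_b(y)=y^2/(b+|y|)$, with $\psi_0(0)=0$. This function increases with $|y|$ and satisfies

$$\psi_b(y)\le|y|,\qquad\psi_b(cy)\le\max\{|c|,c^2\}\,\psi_b(y),\qquad\psi_b\Big(\sum_{j=1}^ky_j\Big)\le k\sum_{j=1}^k\psi_b(y_j). \tag{6}$$

For the last inequality, replace each $y_j$ by $|y_j|$ and apply Cauchy–Schwarz to the numerator.

For $a,b\ge0$, the number $b+|a-b|$ lies between $\max\{a,b\}$ and $2\max\{a,b\}$. Also, $(\sqrt a+\sqrt b)^2$ lies between $\max\{a,b\}$ and $4\max\{a,b\}$. Hence

$$\tfrac14\psi_b(a-b)\le(\sqrt a-\sqrt b)^2\le2\psi_b(a-b).$$

For $v$ in the span of the kernels, define

$$\Psi_i(v)=\mathbb E_{\theta^*}^{\pi_i}\sum_h\sum_{s'}\psi_{P_{\theta^*}(s'|x_h)}\big(v(s'|x_h)\big).$$

For $v=P_\theta-P_{\theta^*}$, these bounds and Lemma A.2 give

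$$\Psi_i(v)\le2H,\qquad\Psi_i(v)\le16H\rho_i(\theta),\qquad\rho_i(\theta)\le2H\Psi_i(v). \tag{7}$$

Choose $\theta_t\in C_t$ with $\rho_t(\theta_t)\ge\frac12\sup_{C_t}\rho_t$, and put $v_t=P_{\theta_t}-P_{\theta^*}$. By the triangle inequality, (5) and (7),

$$W_{C_t}(\pi_t)\le16H\Psi_t(v_t),\qquad\sum_{i<t}\Psi_i(v_t)\le\Lambda:=48H\zeta_1. \tag{8}$$

**Summing the diameters.** We prove an eluder-type bound (Russo and Van Roy, 2013) by maintaining a barycentric spanner (Awerbuch and Kleinberg, 2008) backwards in time.

Let $k\le d$ be the dimension of the span of $v_1,\dots,v_T$. We may assume $k\ge1$. Choose $k$ of these vectors with the largest absolute determinant, and normalize that value to one. Divide them by $T$ to obtain an initial basis $u_1,\dots,u_k$.

For $t=T,T-1,\dots,1$, expand $v_t=\sum_jc_ju_j$ in the current basis.

- If some $|c_j|>2$, replace that $u_j$ by $v_t$. This more than doubles the absolute determinant. For this $t$, we use $\Psi_t(v_t)\le2H$.
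- Otherwise keep the basis. By (6), $\Psi_t(v_t)\le4k\sum_j\Psi_t(u_j)$.

The absolute determinant starts at $T^{-k}$ and never exceeds one. There are thus at most $k\log_2T$ replacements, and at most $k\log_2(2T)$ vectors ever enter the basis.

For each such vector $u$, the sum of $\Psi_t(u)$ over the steps that use it is at most $\Lambda$. For an initial vector, (6) and (7) bound this sum by $T\cdot2H/T\le\Lambda$. A vector $v_s$ inserted at step $s$ is used only for $t<s$, so (8) applies. Therefore

$$\sum_t\Psi_t(v_t)\le d\log_2(2T)\,(2H+4d\Lambda).$$

Since $\zeta_1=O(d\iota)$, (8) gives $\sum_tW_{C_t}(\pi_t)=O(d^3H^2\iota^2)$.

**From sampled policies to their distributions.** The variable $X_t=W_{C_t}(\pi_t)/2$ lies in $[0,1]$ and has conditional mean $\bar X_t=W_{C_t}(p_t)/2$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{i\le t}(\bar X_i/2-X_i)$ is a supermartingale. Outside a third event of probability $\delta$,

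$$\sum_tW_{C_t}(p_t)\le2\sum_tW_{C_t}(\pi_t)+4\log(1/\delta)=O(d^3H^2\iota^2).\qquad∎$$
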